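# Efficient Estimation of Path-Specific Policy Values Under Minimal Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path-specific policy chooses treatments for the purposes of some causal pathways, while mediators behave as they would under a reference treatment. Nabi, Kanki and Shpitser showed that the value of a single-stage policy of this kind has a consistent and asymptotically normal estimator if two of three parametric models are correct. Later work allows several stages and nonparametric fits, under sufficient conditions on products of convergence rates. We give a necessary and sufficient condition in Hölder models, for any number of stages and any measurable policy that departs from the reference at the first stage. A uniformly asymptotically normal estimator exists if and only if an explicit index $\kappa$ exceeds $1/2$. One estimator, which does not use the smoothness exponents, is efficient throughout this range. With equal exponents it needs half the smoothness that product-rate conditions require.

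## 1 INTRODUCTION

A treatment rule can succeed or fail for more than one reason. An antiretroviral drug acts on the virus, but its side effects also change whether the patient keeps taking it. To compare rules by their chemical action alone, one can ask how each would perform if adherence stayed as it would be under a reference drug. The answer is the value of a *path-specific policy* [2].

Nabi, Kanki and Shpitser [1] developed methods for learning such policies. Their Theorem 5 treats one decision. It gives an estimator of the value that is consistent and asymptotically normal (CAN) when any two of the parametric models for treatment, mediator and outcome are correct. Longitudinal and nonparametric estimators are now available [4–7]. Their guarantees are sufficient conditions, and do not say when root-$n$ inference is possible.

We answer that question for Hölder models. In the single-stage case, let the propensity score, mediator density and outcome regression have exponents $\alpha,\beta_M,\beta_Y\ge0$. Let the baseline variables and the mediator have $d_W$ and $d_M$ continuous coordinates. Then a uniformly CAN estimator exists exactly when

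$$\alpha+\beta_M>\frac{d_W}{2},\qquad \alpha+\beta_Y>\frac{d_W}{2},\qquad \beta_M+\beta_Y>\frac{d_W+d_M}{2}.$$

For $K$ stages there is one such inequality for each of certain pairs of likelihood factors. Neither the policy nor the baseline density needs any smoothness.

Section 2 sets up the model and Section 3 reviews existing estimators. Section 4 constructs our estimator and states the results, which Section 5 works out in special cases. Section 6 concludes. Background facts and all proofs are in the Appendix.

## 2 NOTATION AND PRELIMINARIES

We observe $n$ independent copies of $Z=(W_0,A_1,M_1,W_1,\dots,A_K,M_K,W_K)$, with law $P$ and empirical measure $\mathbb P_n$. Each treatment $A_i$ lies in a finite set $\mathfrak X_{A_i}$. Number the other variables in time order:
$$X_{2i}=W_i,\qquad X_{2i-1}=M_i.$$
The outcome is $Y=X_{2K}\in[-1,1]$. Put $T=2K-1$ and $X=(X_0,\dots,X_T)$, and write $\bar x_t=(x_0,\dots,x_t)$ and $x_{>t}=(x_{t+1},\dots,x_T)$.

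For $t\le T$, the state space of $X_t$ is the product of a finite set and $[0,1]^{d_t}$, with $d_0\ge1$. Every state space has at least two points. Densities and integrals refer to uniform probability measures. Let $D_t=d_0+\dots+d_t$ and $D=D_T$.

Let $g$ be the density of $W_0$. For a treatment sequence $a$, define
$$\pi_i^a=P(A_i=a_i\mid \bar x_{2i-2},\bar a_{i-1}),\qquad p_t^a=p(x_t\mid \bar x_{t-1},\bar a_{\lceil t/2\rceil}),\qquad \mu^a=\mathbb E[Y\mid x,a].$$

### Responses To Path-Specific Policies

A policy $f=(f_1,\dots,f_K)$ is a sequence of known measurable maps from histories to treatments. Put $b_a(x)=\prod_i\mathbb I\{f_i(\bar x_{2i-2},\bar a_{i-1})=a_i\}$, and fix a reference sequence $a'$. Our target is

$$\theta_f(P)=\sum_a\int b_a\,g\prod_{i=1}^{K}p_{2i-1}^{a'}\prod_{i=1}^{K-1}p_{2i}^{a}\;\mu^a\,dx. \tag{1}$$

In the causal model of [1, Theorem 1], this is the mean outcome when edges from treatments into mediators carry $a'$ and the other edges out of treatments follow $f$. We use only formula (1).

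### The Smoothness Model

For $\gamma>0$, let $r=\lceil\gamma\rceil-1$. The Hölder norm $\|G\|_\gamma$ is the maximum of the supremum norms of the derivatives of order at most $r$ and the $(\gamma-r)$-Hölder constants of those of order $r$. Discrete coordinates are held fixed. We set $\|G\|_0=\sup|G|$, so exponent zero imposes no continuity.

Fix $B\ge2\max_i|\mathfrak X_{A_i}|$ and nonnegative exponents $\alpha_1,\dots,\alpha_K,\beta_1,\dots,\beta_{2K}$. The model $\mathcal M=\mathcal M(\alpha,\beta,B)$ consists of the laws for which $g$, $\pi_i^a$ and $p_t^a$ take values in $[1/B,B]$ and
$$\|\pi_i^a\|_{\alpha_i}\le B,\qquad \|p_t^a\|_{\beta_t}\le B,\qquad \|\mu^a\|_{\beta_{2K}}\le B.$$

An estimator $\hat\theta_n$ is *uniformly CAN* on $\mathcal M$ if there are uniformly bounded variances $\Sigma_{n,P}$ such that, for every bounded Lipschitz function $F$,
$$\sup_{P\in\mathcal M}\Big|\mathbb E_PF\big(\sqrt n(\hat\theta_n-\theta_f(P))\big)-\mathbb EF\big(\mathcal N(0,\Sigma_{n,P})\big)\Big|\to0.$$

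## 3 EXISTING ESTIMATORS

### Multiply Robust Estimators

The estimator of [1] extends the triply robust estimator of Tchetgen Tchetgen and Shpitser [3]. Efficient influence functions for longitudinal mediation appear in [4, 5].

The closest work to ours is that of Ou, He and Nabi [6]. They treat repeated static treatments and general collections of pathways, and prove efficiency when certain products of nuisance errors are $o_P(n^{-1/2})$. In our setting, their density-based estimator is consistent if two of three blocks of likelihood factors are estimated consistently. For one stage, Qi and Zhang [7] add a fourth robustness scenario. Their nonparametric inference also rests on product rates.

### Higher-Order Estimators

For the mean response to a single treatment with $d$ covariates, the root-$n$ threshold lies where the two nuisance exponents sum to $d/2$. The lower bound is due to Robins et al. [9], whose mixture construction we adapt. Higher-order influence functions [8] give efficiency above this threshold, even without smoothness of the covariate density [10]. They have also been developed for monotone missing data [8] and general treatment models [11]. We know of no matching conditions for (1), even for $K=1$ and a constant policy.

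### Balancing And The Jackknife

Chan et al. [12] estimate single-stage mediation effects by balancing moments between treatment groups, and Viviano and Bradic [13] balance sequentially over time. Cancelling bias by combining plug-in estimators at several sample sizes is a form of the jackknife [14, 15]. We use both ideas.

## 4 EFFICIENT ESTIMATION OF PATH-SPECIFIC POLICY VALUES

The problem is governed by the index

$$\kappa=\min\left\{\min_{\substack{1\le i\le K\\ 2i-1\le l\le 2K}}\frac{\alpha_i+\beta_l}{D_{2i-2}},\ \ \min_{\substack{1\le t<l\le2K\\ l-t\text{ odd}}}\frac{\beta_t+\beta_l}{D_t}\right\}. \tag{2}$$

A pair of the first kind joins a treatment to a later mediator or outcome. A pair of the second kind joins a mediator to an intermediate or final outcome, in either order. The denominator is always the dimension of the *earlier* factor.

### Sequential Balancing

Since $b_a=(1+b_a)-1$, the value (1) is a signed sum of a fixed number of functionals

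$$\theta=\int\tau_T\,\mu^1dx,\qquad \tau_t(x)=b(x)g(x_0)\prod_{j=1}^tp_j^{\sigma(j)}, \tag{3}$$

where $b$ is known and $1\le b\le2$. The superscripts $0$ and $1$ stand for $a'$ and $a$, which we call arms. Here $\sigma(t)=0$ for odd $t$ and $\sigma(t)=1$ for even $t$. We estimate each functional (3) and take the same signed sum.

Fix a resolution $k\ge1$ and a large constant $N$ that is a power of two. Let
$$h_t=N^{t-T}2^{-\lceil(\log_2k)/D_t\rceil},\qquad q_t=(2K-t)D.$$
A *level-$t$ cell* $c$ fixes the discrete coordinates of $\bar x_t$ and confines the others to a dyadic cube of side $h_t$. Its volume satisfies $|c|\asymp1/k$. Each cell is divided into *subcells* of side $h_t/N$. Note that $h_{t-1}\le h_t/N$.

Let $V_t$ be the space of functions of $\bar x_t$ that are polynomials of degree at most $q_t$ on each cell. For a positive function $u$, let $\Pi_u$ be the projection in $L^2(u\,d\bar x_t)$ onto $V_t$, and let $E_u$ be the projection onto functions constant on subcells. Define
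$$R_u=\Pi_u+(I-\Pi_u)E_u(I-\Pi_u).$$
The second term will keep the weights positive when a factor is rough.

A *balancing step* at level $t$ takes a source $u(x)$ and a target $v(x)$. For each fixed $x_{>t}$, it computes the weight $\omega=R_u(v/u)$ as a function of $\bar x_t$, and returns $u\omega$. Since $\Pi_uR_u=\Pi_u$,

$$\int(u\omega-v)\,G\,d\bar x_t=0\qquad\text{for all }G\in V_t\text{ and all }x_{>t}. \tag{4}$$

The weights are thus allowed to depend on future covariates. This lets us absorb $b$ into the measure being balanced, which is why the policy can be arbitrary.

Start from $v_0^0=v_0^1=bg$. For $t=0,\dots,T$, perform the following in order.

1. *Covariate step, if $t\ge1$.* With $\sigma=\sigma(t)$, put $v_t^\sigma=w_{t-1}^\sigma p_t^\sigma$. For the other arm $s$, balance the source $w_{t-1}^sp_t^s$ to the target $v_t^\sigma$, and call the result $v_t^s$.
2. *Treatment steps, if $t=2i-2$.* For each arm $s$, balance the source $v_t^s\pi_i^s$ to the target $v_t^s$, and call the result $w_t^s$. For odd $t$, put $w_t^s=v_t^s$.

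The output $\theta^{(k)}=\int v_T^1\mu^1dx$ is our approximation to $\theta$.

### The Estimator

Put $L=4K$ and number the balancing steps $\ell=1,\dots,L-1$. On each cell, let $\psi$ list the monomials of degree at most $q_t$, in coordinates rescaled to the unit cube, together with the subcell indicators. Let $S_\ell(x)$ collect the moments
$$|c|^{-1}\int_cu\,\psi\psi^\top d\bar x_t,\qquad |c|^{-1}\int_cv\,\psi\,d\bar x_t$$
of step $\ell$, where $c$ is the cell containing $\bar x_t$. Then $\omega_\ell=\psi^\top\Lambda_\ell(S_\ell)$ for a rational map $\Lambda_\ell$ that does not depend on $k$.

By Lemma 1 in the Appendix, $S_\ell$ stays in a compact set that avoids the poles of $\Lambda_\ell$ and depends only on $B$ and the state spaces. Multiply $\Lambda_\ell$ by a smooth cutoff that equals one near this set and has compact support away from the poles.

Every source and target is a product of $b$, some earlier weights, and the density of $\bar X_t$ on the event that an initial run of treatments follows one arm. Its moments are therefore expectations. With $P_1=\dots=P_L=P$, they take the form

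$$S_\ell(x)=\int H_\ell(x,z)\,\Phi_\ell\big(z,x',S_1(x'),\dots,S_{\ell-1}(x')\big)\,dP_\ell(z),\qquad x'=(\bar X_t(z),x_{>t}). \tag{5}$$

Here $t$ is the level of step $\ell$. The kernel $H_\ell(x,z)$ is $|c|^{-1}$ if $\bar x_t$ and $\bar X_t(z)$ lie in the same cell $c$, and zero otherwise. The functions $\Phi_\ell$ are known. They and their derivatives of each order in the $S$ arguments are bounded, uniformly in $k$ and $b$. The output $S_L=\theta^{(k)}$ is a weighted mean of $Y$, so it also has the form (5), with $H_L=1$ and $t=T$.

Given a block of $Lm$ observations, split it into $L$ folds of size $m$. Evaluate (5) with $P_\ell$ equal to the empirical measure $\hat P_\ell$ of fold $\ell$. Average the resulting $\hat S_L$ over the $L$ cyclic orderings of the folds.

Finally, fix $\epsilon\in(0,1/2)$, and take $k=n^{1-\epsilon}$ and an integer $J>1/\epsilon$. Discard fewer than $L\cdot J!$ observations so that $L\cdot J!$ divides the sample size. For $j\le J$, split the sample into $j$ equal blocks and let $\hat\theta_{[j]}$ be the average of the block estimates, all computed with the same $k$. The estimator is

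$$\hat\theta_n=\sum_{j=1}^J(-1)^{j-1}\binom Jj\hat\theta_{[j]}. \tag{6}$$

**Theorem 1.** *There is a sequence $\epsilon_n\to0$, depending only on $B$ and the state spaces, for which the resulting estimator of $\theta_f$ has the following properties. There are mean-zero functions $\varphi_{n,P}$, bounded uniformly in $n$, $P$ and $f$, such that for all exponents $(\alpha,\beta)$,*
$$\sup_f\sup_{P\in\mathcal M}\big\|\hat\theta_n-\theta_f(P)-\mathbb P_n\varphi_{n,P}\big\|_{L^2}\le o(n^{-1/2})+Cn^{-(1-\epsilon_n)\kappa}.$$
*For each $f$ and $P$, the functions $\varphi_{n,P}$ converge in $L^2(P)$ to the nonparametric efficient influence function $\varphi_P$. Hence, if $\kappa>1/2$, the estimator is uniformly CAN on $\mathcal M$ and efficient at every $P\in\mathcal M$.*

When $\kappa>1/2$, it follows that value search over a fixed finite class of policies has expected regret $O(n^{-1/2})$.

### Necessity Of The Condition

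No estimator works under a weaker condition, and the boundary case is excluded too.

**Theorem 2.** *Let $f$ be any policy with $f_1\ne a_1'$ on a set of positive measure. If $\kappa\le1/2$, then $\theta_f$ has no uniformly CAN estimator on $\mathcal M$. If $\kappa<1/2$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal M}P\Big(|\hat\theta-\theta_f(P)|\ge c\,n^{-2\kappa/(1+2\kappa)}\Big)\ge\frac14 .$$

## 5 EXAMPLES

### Two Blocks Out Of Three

Group the exponents into three blocks: treatments, mediators and outcomes. Every pair in (2) meets two different blocks. So $\kappa>1/2$ whenever all exponents in two blocks exceed $D/2$, even if the third block has no smoothness at all.

This is a nonparametric, $K$-stage form of the union model in [1, Theorem 5]. No parametric family is specified, and the analyst need not know which block is rough. The estimator is efficient on the whole union, whereas that of [1] is guaranteed to be efficient only when all three models are correct. The parametric theorem does allow unbounded or nonsmooth families, which our model does not contain.

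### Comparison With Product Rates

A function with exponent $\gamma$ in dimension $d$ has minimax estimation rate $n^{-\gamma/(2\gamma+d)}$. The product of two such rates is $o(n^{-1/2})$ exactly when $\gamma\gamma'>dd'/4$, and this forces $\gamma+\gamma'>\min(d,d')$.

Theorem 2 of [6] has a product condition for each pair in (2). When these are verified through minimax rates, they therefore require $\kappa>1$. Theorem 1 requires $\kappa>1/2$. With a common exponent $\gamma$, the requirement drops from $\gamma>D/2$ to $\gamma>D/4$.

### The Two-Stage Problem

For $K=2$, the setting of the HIV analysis in [1], the conditions are as follows.

| Earlier factor | Later factor | Sum of exponents must exceed |
|---|---|---|
| $A_1$ | each of $M_1,W_1,M_2,W_2$ | $D_0/2$ |
| $M_1$ | each of $W_1,W_2$ | $D_1/2$ |
| $W_1$ | $M_2$ | $D_2/2$ |
| $A_2$ | each of $M_2,W_2$ | $D_2/2$ |
| $M_2$ | $W_2$ | $D_3/2$ |

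## 6 CONCLUSIONS

We have determined which Hölder models admit uniform root-$n$ normal inference for the value of a path-specific policy, and have given one estimator that is efficient in all of them.

Below the threshold, our upper bound $n^{-\kappa+o(1)}$ and lower bound $n^{-2\kappa/(1+2\kappa)}$ do not match for $0<\kappa<1/2$. We also assume bounded outcomes and densities bounded away from zero. The estimator has large constants, and we have not studied its finite-sample performance.

## Appendix

### A: Background

**Influence functions.** The efficient influence function $\varphi_P$ is the mean-zero function for which the derivative of $\theta((1+e\xi)P)$ at $e=0$ equals $\mathbb E[\varphi_P\xi]$, for every bounded mean-zero $\xi$. The derivative of each factor in (3) is a combination, with bounded coefficients, of conditional expectations of $\xi$ and $\xi Y$. So the derivative of $\theta$ is at most $C\,\mathbb E|\xi|$ in absolute value. Hence $\varphi_P$ exists and is bounded.

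**Hölder norms.** Let $\|G\|_{t,\gamma}$ be the largest $\gamma$-Hölder norm of $G$ on a level-$t$ cell. Up to constants independent of $k$, these norms are submultiplicative and increasing in $\gamma$. Suppose $\|G\|_{t,\gamma}\le1$ with $\gamma\le D$. Let $\tilde G$ be its cellwise Taylor polynomial of degree $\lceil\gamma\rceil-1$, with $\tilde G=0$ if $\gamma=0$. Its coefficients are bounded, so

$$\tilde G\in V_t,\qquad |G-\tilde G|\le Ch_t^\gamma,\qquad \|\tilde G\|_{t,D}\le C. \tag{7}$$

**Moment inequalities** [16]. For i.i.d. $U_i$ and $r\ge2$, Rosenthal's inequality gives
$$\mathbb E\Big|\frac1m\sum_{i=1}^m(U_i-\mathbb EU_i)\Big|^r\le C_r\big\{(\mathbb EU_1^2/m)^{r/2}+m^{1-r}\mathbb E|U_1|^r\big\}.$$
For a function $U$ of independent variables, the Efron–Stein inequality gives $\operatorname{Var}U\le\frac12\sum_i\mathbb E(U-U^{(i)})^2$, where $U^{(i)}$ uses an independent copy of the $i$th variable.

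### B: Proofs

We prove four lemmas about the functional (3), and then the theorems. In the lemmas, constants never depend on $k$, $n$, $b$ or $P\in\mathcal M$. Only those in Lemma 3 depend on $\epsilon$ and $J$.

The *ideal weight* is $\rho=1/\pi_i^s$ for a treatment step, and $\rho=p_t^\sigma/p_t^s$ for a covariate step.

**Lemma 1.** *Let $N$ be large enough, depending only on $B$ and the state spaces. Then all sources, targets and weights lie in $[1/C,C]$. Moreover, $|\omega-\rho|\le Ch_t^{\min(\gamma,D)}$, where $\gamma=\alpha_i$ for a treatment step and $\gamma=\beta_t$ for a covariate step. For fixed $P$, $\omega\to\rho$ in $L^1(dx)$ as $k\to\infty$.*

*Proof.* Fix $x_{>t}$ and a cell $c$, and suppose that $u,v\in[1/C_0,C_0]$. Expanding the definition of $R_u$ gives
$$R_u-E_u=(I-E_u)\Pi_u+\Pi_u(I-E_u)(I-\Pi_u).$$
Let $e_j$ be an orthonormal basis of the polynomials of degree at most $q_t$ on $c$, for the measure $u\,d\bar x_t/|c|$. In rescaled coordinates the $e_j$ and their gradients are bounded, so $|(I-E_u)e_j|\le C_1/N$. Since $I-E_u$ is self-adjoint, both terms above have norm at most $C_2/N$ on $L^\infty(c)$. The constant $C_2$ depends on $C_0$ but not on $N$.

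Now $E_u(v/u)\in[C_0^{-2},C_0^2]$. For large $N$ we therefore have $\omega\in[C_0^{-2}/2,\,2C_0^2]$. These bounds do not involve $N$, so induction over the finitely many steps proves the first claim. Fix such an $N$.

The denominators of $\Lambda_\ell$ come from the determinant of the polynomial Gram matrix and the subcell masses, and these are now bounded below. This gives the compact set used in Section 4. It also gives, for any bounded $G$,

$$\sup_c|R_uG|\le C\max_j\Big||c|^{-1}\int_cuG\psi_j\,d\bar x_t\Big|. \tag{8}$$

Consider a covariate step, and let $\tilde\rho,\tilde p$ be any polynomials of degree at most $D$ on $c$. Since $R_u$ fixes polynomials, $\omega-\tilde\rho=R_u(v/u-\tilde\rho)$. Also
$$v-u\tilde\rho=u(\rho-\tilde\rho)+(w_{t-1}^\sigma-w_{t-1}^s)p_t^\sigma.$$
By (4), the difference $w_{t-1}^\sigma-w_{t-1}^s$ is orthogonal to $V_{t-1}$ for every $x_{>t-1}$. For fixed $x_t$, the function $\mathbb I_c\,\tilde p\,\psi_j$ belongs to $V_{t-1}$, because $h_{t-1}\le h_t/N$ and $q_{t-1}=q_t+D$. We may thus replace $p_t^\sigma$ by $p_t^\sigma-\tilde p$ when applying (8). This gives
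$$\sup_c|\omega-\tilde\rho|\le\frac C{|c|}\int_c\big(|\rho-\tilde\rho|+|p_t^\sigma-\tilde p|\big)\,d\bar x_t .$$
For a treatment step $v/u=\rho$, and the same bound holds without the second term.

Taking Taylor polynomials for $\tilde\rho$ and $\tilde p$ gives the stated rate. Taking cell averages, which converge in $L^1$, gives the last claim. ∎

**Lemma 2.** $|\theta^{(k)}-\theta|\le Ck^{-\min(\kappa,1)}$.

*Proof.* Replace every exponent by its minimum with $D$. Each ratio in (2) remains at least $\kappa_*=\min(\kappa,1)$. Put
$$\gamma_t^s=\min\{\beta_l:\ t<l\le2K,\ \sigma(l)=s\},$$
with value $D$ if the set is empty. We show by induction on $t$ that, for both arms, all $x_{>t}$, and all $G$ with $\|G\|_{t,\gamma_t^s}\le1$,

$$\Big|\int(v_t^s-\tau_t)G\,d\bar x_t\Big|+\Big|\int(w_t^s-\tau_t)G\,d\bar x_t\Big|\le Ck^{-\kappa_*}. \tag{9}$$

The lemma is the case $t=T$, $s=1$, with $G$ a multiple of $\mu^1$. At $t=0$ the first integral vanishes.

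*From $v_t^s$ to $w_t^s$.* Only $t=2i-2$ needs an argument. By (4), Lemma 1 and (7),
$$\int(w_t^s-v_t^s)G\,d\bar x_t=\int v_t^s(\pi_i^s\omega-1)(G-\tilde G)\,d\bar x_t=O\big(h_t^{\alpha_i+\gamma_t^s}\big).$$
This is $O(k^{-\kappa_*})$, by the pairs of the first kind in (2).

*The function $v_t^\sigma$, where $\sigma=\sigma(t)$.* We have $v_t^\sigma-\tau_t=(w_{t-1}^\sigma-\tau_{t-1})p_t^\sigma$ and $\gamma_{t-1}^\sigma=\min(\beta_t,\gamma_t^\sigma)$. For each fixed $x_t$, apply (9) at level $t-1$ to $p_t^\sigma G$. Then integrate over $x_t$.

*The function $v_t^s$, where $s\ne\sigma$.* Write $G=\tilde G+r$. By (4),
$$\int(v_t^s-\tau_t)\tilde G\,d\bar x_t=\int(v_t^\sigma-\tau_t)\tilde G\,d\bar x_t.$$
The preceding case bounds this, since $\|\tilde G\|_{t,D}\le C$.

Let $\tilde p$ be the cellwise Taylor polynomial of $p_t^\sigma$. By Lemma 1, both $p_t^s\omega$ and $p_t^\sigma$ equal $\tilde p+O(h_t^{\beta_t})$. Therefore
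$$\int(v_t^s-\tau_t)r\,d\bar x_t=\int(w_{t-1}^s-\tau_{t-1})\,\tilde p\,r\,d\bar x_t+O\big(h_t^{\beta_t+\gamma_t^s}\big).$$
The error term is $O(k^{-\kappa_*})$, by the pairs of the second kind. Since $\gamma_{t-1}^s=\gamma_t^s$, we can apply (9) at level $t-1$ to $\tilde pr$ for each fixed $x_t$. This completes the induction. ∎

**Lemma 3.** *Fix $\epsilon$ and $J$, and let $\delta=(k/n)^{1/2}$. The functional $\theta^{(k)}$ has an influence function $\varphi^{(k)}$ bounded by a constant independent of $\epsilon$ and $J$, and*
$$\|\hat\theta_n-\theta^{(k)}-\mathbb P_n\varphi^{(k)}\|_{L^2}\le C\big(\delta^J+\sqrt{\delta/n}\big).$$
*The constants do not depend on $(\alpha,\beta)$.*

*Proof.* Consider one block and one ordering of its folds. The fold size satisfies $m\asymp n$. In this proof $\|\cdot\|_r$ is the $L^r$ norm over the sample.

Every kernel $H$ in (5) satisfies $H\le Ck$ and $\int H(x,z)\,dP(z)\le C$. Let $G$ be a random function independent of fold $\ell$. Rosenthal's inequality conditional on $G$, followed by Jensen's inequality for the measure $H\,dP$, gives for $r\ge2$

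$$\Big\|\int H(x,z)G(z)\,d(\hat P_\ell-P)(z)\Big\|_r\le C_r\,\delta\,\sup_z\|G(z)\|_r. \tag{10}$$

In particular, the integrals of $HG$ against $P$ and against $\hat P_\ell$ have norm at most $C_r\sup_z\|G(z)\|_r$.

*The mean.* For $\zeta\in[0,1]$, let $S_\ell(x;\zeta)$ solve (5) with $P_\ell=P+\zeta(\hat P_\ell-P)$. We claim that for all $j\ge0$ and $r\ge2$,

$$\sup_{x,\zeta}\|\partial_\zeta^jS_\ell(x;\zeta)\|_r\le C_{j,r}\,\delta^j. \tag{11}$$

Suppose this holds for the steps before $\ell$. The chain rule and Hölder's inequality give $\|\partial_\zeta^j\Phi_\ell\|_r\le C\delta^j$ at each fixed $(z,x')$. These derivatives are independent of fold $\ell$. Furthermore,

$$\partial_\zeta^jS_\ell=\int H_\ell\,\partial_\zeta^j\Phi_\ell\,dP_\ell+j\int H_\ell\,\partial_\zeta^{j-1}\Phi_\ell\,d(\hat P_\ell-P). \tag{12}$$

So (10) proves (11) for step $\ell$. Taylor's formula with integral remainder now yields
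$$\mathbb E\hat S_L=\theta^{(k)}+\sum_{j=1}^{J-1}\frac{\mathbb E\,\partial_\zeta^jS_L(0)}{j!}+O(\delta^J).$$

By induction in (12), $\partial_\zeta^jS_L(0)$ is a finite sum of integrals against products of $j$ measures of the form $\hat P_\ell-P$. The integrands are deterministic and do not depend on $m$. Expand such an integral as $m^{-j}$ times a sum over $j$-tuples of observations, and group the tuples by which entries coincide.

A group in which some observation occurs exactly once has mean zero. In any other group, the number of tuples is a polynomial in $m$ of degree less than $j$. Consequently
$$\mathbb E\hat S_L=Q(1/m)+O(\delta^J),$$
where $Q$ is a polynomial of degree less than $J$, its coefficients do not depend on $m$, and $Q(0)=\theta^{(k)}$.

In $\hat\theta_{[j]}$, the quantity $1/m$ is proportional to $j$. The $J$th finite difference of $Q$ vanishes, so (6) gives $\mathbb E\hat\theta_n=\theta^{(k)}+O(\delta^J)$.

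*The first derivative.* By the chain rule, the derivative of $S_L$ when $P_\ell$ moves in a direction $\nu$ is $\int I_\ell\,d\nu$, where

$$I_\ell(z_0)=\sum_{\ell=j_0<\dots<j_p=L}\int F_{j_0,\dots,j_p}(z_0,\dots,z_p)\prod_{i=1}^pH_{j_{i-1}}\big(X(z_i),z_{i-1}\big)\,dP_{j_i}(z_i). \tag{13}$$

Here $F$ is a product of $\Phi_{j_0}$ and first derivatives of $\Phi_{j_1},\dots,\Phi_{j_p}$. Its $i$th factor is evaluated at $z_i$ and a point $x^{(i)}$ whose coordinates are taken from $z_i,\dots,z_p$. We have used that the levels of the steps are nondecreasing, so that $H_{j_{i-1}}$ sees only coordinates of $x^{(i)}$ that come from $z_i$.

The function $F$ is bounded, and Lipschitz in the values $S_j(x^{(i)})$ for $j<j_i$. Each kernel is symmetric in its two observations. Let $\varphi_\ell$ be $I_\ell$ at $P_1=\dots=P_L=P$. Integrating out $z_p,\dots,z_1$ in turn shows that $\varphi_\ell$ is bounded. The influence function $\varphi^{(k)}$ is $\sum_\ell\varphi_\ell$ minus its mean.

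*The variance.* Put $U=\hat S_L-\sum_\ell\hat P_\ell\varphi_\ell$. Let $Z$ be an observation in fold $\ell$, and let $Z'$ be an independent copy. Let $\mathcal G$ be the event that both of the following hold for the original sample.

* In every fold, every cell $c$ has empirical mass at most $C|c|$.
* For each $j$, $|\hat S_j(x)-S_j(x)|\le\sqrt\delta$ at all points $x$ whose coordinates are taken from observations in folds after $j$. For this purpose $Z'$ counts as a member of fold $\ell$.

There are at most $(n+1)^{2K}$ such points, and each is independent of $\hat S_j$. Since $\delta=n^{-\epsilon/2}$, Markov's inequality with (10), (11) and large $r$ gives $P(\mathcal G^c)=O(n^{-3})$.

Move $\hat P_\ell$ along the line segment that replaces $Z$ by $Z'$. This changes $\hat S_\ell$ by $O(k/m)$, uniformly in $x$. On $\mathcal G$, recursion (5) gives the same bound for every later $\hat S_j$. So on $\mathcal G$, along the whole segment,
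$$I_\ell(z_0)=I_\ell^\circ(z_0)+O(\sqrt\delta),\qquad z_0\in\{Z,Z'\}.$$
Here $I_\ell^\circ$ is (13) with the empirical measures $\hat P_{j_i}$, but with the population values of $S$ inside $F$.

To compare $I_\ell^\circ$ with $\varphi_\ell$, replace these empirical measures by $P$ one at a time. The $i$th difference integrates $z_1,\dots,z_{i-1}$ against $P$, then $z_i$ against $\hat P_{j_i}-P$, and the remaining variables against later folds. The integral over later folds is independent of fold $j_i$ and bounded in $L^2$. Thus (10) and Minkowski's inequality give $\sup_{z_0}\|I_\ell^\circ(z_0)-\varphi_\ell(z_0)\|_2\le C\delta$. Note also that $I_\ell^\circ$ is independent of $(Z,Z')$.

Integrate the derivative along the segment, and use that $U$ is bounded on $\mathcal G^c$. The change in $U$ then has second moment $O(\delta/m^2+n^{-3})$. The Efron–Stein inequality gives $\operatorname{Var}U\le C\delta/n$.

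Averaging over cyclic orderings and blocks turns $\sum_\ell\hat P_\ell\varphi_\ell$ into $\mathbb P_n\sum_\ell\varphi_\ell$, up to $O(1/n)$ for the discarded observations. The coefficients in (6) sum to one. Hence $\operatorname{Var}(\hat\theta_n-\mathbb P_n\varphi^{(k)})\le C\delta/n$, and the lemma follows. ∎

**Lemma 4.** *For fixed $b$ and $P$, $\varphi^{(k)}\to\varphi_P$ in $L^2(P)$ as $k\to\infty$.*

*Proof.* Let $|\xi|\le1$ and $\mathbb E\xi=0$. A prime denotes the derivative at $e=0$ along $(1+e\xi)P$. The likelihood factors and $\mu^1$ have uniformly bounded derivatives. By (5), so do all moments, weights, sources and targets. The cutoff is inactive for small $e$, so (4) holds along the path.

Write $U_k\approx0$ if $\sup_\xi|\int U_kG\,dx|\to0$ for every fixed bounded $G$. Differentiating (4) shows that $(u\omega-v)'$ is orthogonal to the cell averages of $G$, taken with $x_{>t}$ fixed. These averages converge to $G$ in $L^1$. Hence $(u\omega-v)'\approx0$ at every balancing step.

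By Lemma 1, $v_t^s$ and $w_t^s$ converge to $\tau_t$ in $L^1$. Also, for $\sigma=\sigma(t)$,
$$(v_t^\sigma-\tau_t)'=(w_{t-1}^\sigma-\tau_{t-1})'p_t^\sigma+(w_{t-1}^\sigma-\tau_{t-1})(p_t^\sigma)'.$$
Induction over the steps now gives $(v_t^s-\tau_t)'\approx0$ and $(w_t^s-\tau_t)'\approx0$ for both arms. Therefore
$$\mathbb E[(\varphi^{(k)}-\varphi_P)\xi]=\int(v_T^1-\tau_T)'\mu^1dx+\int(v_T^1-\tau_T)(\mu^1)'dx\to0,$$
uniformly in $\xi$. Take $\xi$ to be half the centered sign of $\varphi^{(k)}-\varphi_P$. This gives convergence in $L^1(P)$, and boundedness gives convergence in $L^2(P)$. ∎

**Proof of Theorem 1.** By linearity it suffices to treat (3). For each fixed $\epsilon$, with $J=\lfloor1/\epsilon\rfloor+1$, the bound in Lemma 3 is $o(n^{-1/2})$. Its constant does not depend on $b$, $P$ or the exponents. So the bound remains $o(n^{-1/2})$ along a sequence $\epsilon_n$ that decreases to zero slowly enough.

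Take $\varphi_{n,P}=\varphi^{(k)}$ with $k=n^{1-\epsilon_n}$. Lemma 2 gives the stated inequality, since $k^{-1}=o(n^{-1/2})$. Lemma 4 gives convergence to $\varphi_P$. The $\varphi_{n,P}$ are uniformly bounded, so the Lindeberg central limit theorem applies along every sequence of laws in $\mathcal M$. This proves uniform asymptotic normality when $\kappa>1/2$. ∎

**Proof of Theorem 2.** Choose $a$ with $a_1\ne a_1'$ and $\int b_a\,dx>0$, and take $a',a$ as arms $0,1$. Choose a pair attaining the minimum in (2). Let $l$ be its later index and $t$ its earlier level, with $t=2i-2$ for a pair of the first kind. Let $\gamma$ be the earlier exponent, so that $\kappa=(\gamma+\beta_l)/D_t$.

For $j\le T$, fix a smooth function $\zeta_j(x_j)$ that has mean zero, is bounded by one, and is nonzero almost everywhere. Put $\zeta_{2K}(y)=y$. Let $\chi=\zeta_t$ if the pair is of the second kind and $d_t=0$. Otherwise let $\chi=1$.

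*The base law.* Under $P_0$, the treatments and $X_0,\dots,X_T$ are independent and uniform. The outcome lies in $\{-1,1\}$ and has conditional mean $\mu_0(X)\,\mathbb I\{\bar A_K=a\}$.

If $l=2K$, take $\mu_0=0$ and $F_1=b_a$. If $l<2K$, put $F_1=b_a\mu_0\zeta_l$, and choose a smooth $\mu_0$ with $\|\mu_0\|_{\beta_{2K}}\le1/2$ and $\int F_1\chi^2>0$. This is possible because $b_a\zeta_l\chi^2$ is not almost everywhere zero. In both cases $\int F_1\chi^2>0$. Put $F_0=b_a\mu_0$ and $\theta_0=\int F_0$.

*The perturbations.* Divide the continuous coordinates of $\bar x_t$ into $k=h^{-D_t}$ cubes $c$ of side $h$. Fix a nonzero smooth function $\eta_0$, bounded by one and compactly supported inside the unit cube, that is odd under reflection of the last coordinate about $1/2$. Let $\eta_c$ be its rescaled copy on $c$, multiplied by $\chi$. For independent uniform signs $\lambda_c$, set
$$\eta=\sum_c\lambda_c\eta_c,\qquad \delta_1=c_0h^\gamma,\qquad \delta_2=c_0h^{\beta_l}.$$
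Define laws $P_{\lambda,\pm}$ as follows.

* *First kind.* Multiply the conditional law of $A_i$ by $1+\delta_1\eta\,\zeta(A_i)$. Here $\zeta$ has mean zero, is bounded by one, and equals one at the $i$th treatment of arm $\sigma(l)$. On arm $\sigma(l)$, multiply the conditional law of $X_l$ by $1\mp\delta_2\eta\zeta_l/(1+\delta_1\eta)$.
* *Second kind.* On arm $\sigma(t)$, multiply the conditional law of $X_t$ by $1+\delta_1\eta$. On arm $\sigma(l)$, multiply the conditional law of $X_l$ by $1\pm\delta_2\eta\zeta_l$.

Each modified factor integrates to one. For a small constant $c_0\le1/4$, all these laws belong to $\mathcal M$. In both cases

$$\frac{dP_{\lambda,\pm}}{dP_0}=1+\sum_c\lambda_c(\delta_1U_c\pm\delta_2U_c'), \tag{14}$$

where $U_c$ and $U_c'$ are bounded by one, vanish outside cube $c$, and have $P_0$-mean zero. There is no cross term. For the first kind the denominator removes it. For the second kind the two arms are disjoint events, because $a_1\ne a_1'$.

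*Separation of the values.* Only the sequence $a$ contributes to (1). For the two kinds respectively, $\theta_f(P_{\lambda,\pm})-\theta_0$ equals
$$\mp\delta_2\int\frac{F_1\eta}{1-\delta_1^2\eta^2}\pm\delta_1\delta_2\int\frac{F_1\eta^2}{1-\delta_1^2\eta^2}$$
and
$$\delta_1\int F_0\eta\pm\delta_2\int F_1\eta\pm\delta_1\delta_2\int F_1\eta^2.$$

For a fixed bounded $F$, let $\bar F$ be its average over each cube, with the other coordinates held fixed. Then $\bar F\to F$ in $L^2$ as $h\to0$.

In each expression, every term but the last has the form $\sum_c\lambda_c\int Fe_c$. Here $e_c$ is bounded, is supported on $c$, and integrates to zero over $c$ by oddness. Such a term has mean zero, and by Cauchy–Schwarz its variance is at most $Ck^{-1}\int(F-\bar F)^2=o(1/k)$.

The last integral does not depend on $\lambda$. Replacing $F_1$ by $\bar F_1$ shows that it is at least $\int\eta_0^2\cdot\int F_1\chi^2-o(1)$. Since $\delta_1\delta_2=c_0^2k^{-\kappa}$ and $\kappa\le1/2$, there is $c_1>0$ such that

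$$\pm\big(\theta_f(P_{\lambda,\pm})-\theta_0\big)\ge c_1k^{-\kappa} \tag{15}$$

with probability tending to one over $\lambda$.

*Closeness of the mixtures.* Let $Q_\pm$ be the average of $P_{\lambda,\pm}^{\otimes n}$ over $\lambda$, and suppose $k\ge n$. The assignment of observations to cubes has the same law under both mixtures. Given this assignment, each mixture is a product over cubes.

By (14), a cube with $n_c$ observations has conditional likelihood ratios
$$\mathcal L_\pm=\frac12\sum_{\lambda\in\{-1,1\}}\prod_{j=1}^{n_c}\big\{1+\lambda(\delta_1U_c\pm\delta_2U_c')(Z_j)\big\}\ge2^{-n_c}.$$
Only monomials of odd degree in both $\delta_1$ and $\delta_2$ survive in $\mathcal L_+-\mathcal L_-$. Thus
$$|\mathcal L_+-\mathcal L_-|\le2\delta_1\delta_2\,3^{n_c}\,\mathbb I\{n_c\ge2\}.$$

The squared Hellinger distance is subadditive over products, and it dominates the squared total variation distance. As $n_c$ is binomial with parameters $n$ and $1/k$,

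$$\mathrm{TV}(Q_+,Q_-)^2\le4(\delta_1\delta_2)^2\,k\sum_{j\ge2}\frac{(18n/k)^j}{j!}\le Cn^2k^{-1-2\kappa}. \tag{16}$$

*The case $\kappa<1/2$.* Take $k\sim An^{2/(1+2\kappa)}$, with $A$ so large that $\mathrm{TV}(Q_+,Q_-)\le1/2$. For any estimator, the test based on the sign of $\hat\theta-\theta_0$ errs with probability at least $1/4$ under one of the mixtures. With (15), this proves the stated lower bound. Since $2\kappa/(1+2\kappa)<1/2$, no uniformly CAN estimator exists.

*The case $\kappa=1/2$.* Suppose $\hat\theta_n$ is uniformly CAN, with variances at most $\bar\Sigma$. Take $k\sim An$ with $A$ large. Put $r=c_1/(2\sqrt A)\le1/2$ and $F(x)=\max(-1,\min(1,x))$. For $\Sigma\le\bar\Sigma$,
$$\mathbb EF\big(\mathcal N(0,\Sigma)+r\big)=\int_0^rP\big(|\mathcal N(0,\Sigma)+x|<1\big)\,dx\ge c_2r,$$
where $c_2>0$ depends only on $\bar\Sigma$.

By (15), the monotonicity of $F$ and uniform asymptotic normality, the mean of $F(\sqrt n(\hat\theta_n-\theta_0))$ is at least $c_2r-o(1)$ under $Q_+$. Likewise it is at most $-c_2r+o(1)$ under $Q_-$. Hence
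$$\liminf_n\mathrm{TV}(Q_+,Q_-)\ge\frac{c_1c_2}{2\sqrt A}.$$
But (16) bounds this distance by $C/A$. For large $A$ this is a contradiction. ∎
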